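# Bounded Satisfiability for Temporal Logic over Linear Extensions of the Real Order and of Integer Difference Logic: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability of CLTLB($\mathcal D$) over $k$-partial valuations is known to be decidable whenever the constraint system $\mathcal D$ is. This paper determines its complexity, with $k$ written in binary, for every fixed $\mathcal D$ obtained by adding finitely many relations of linear arithmetic either to the real order with rational constants or to Integer Difference Logic. The problem is always PSPACE-complete or NEXPTIME-complete, and a definability criterion separates the two cases. Over the reals, the polynomial-space bound rests on a growth theorem: a finite family of affine maps between intervals either generates a ping-pong pair or has orbits of at most quasi-polynomial growth.

## 1 Introduction

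Temporal logics with arithmetic constraints can specify infinite-state systems, but they become undecidable as soon as the constraints can count. Bersani, Frigeri, Morzenti, Pradella, Rossi and San Pietro [2] recovered decidability for the logic CLTLB($\mathcal D$) by giving values to the variables only up to an instant $k$. Their main theorem states that satisfiability over such *$k$-partial valuations* is decidable if $\mathcal D$ is.

Their procedure solves a system of constraints with one copy of each variable for each instant, so it needs space exponential in the number of digits of $k$. Here we ask for which constraint systems this unrolling can be avoided. We answer the question for two families, which cover the linear systems between order and full linear arithmetic over $\mathbb R$, and between difference logic and Presburger arithmetic over $\mathbb Z$. In both, $\mathcal D$ is fixed and $k$ is given in binary.

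* Let $\mathcal D$ be the real order with rational constants and finitely many relations of linear real arithmetic, of any arity. Suppose $\mathcal D$ existentially defines the comparisons with two increasing affine maps that send an interval to disjoint parts of itself. Then the problem is NEXPTIME-complete. In every other case it is PSPACE-complete (Theorem 14).
* Let $\mathcal D$ be Integer Difference Logic with finitely many Presburger relations. Suppose $\mathcal D$ existentially defines, on a half-line and up to a bounded error, multiplication by a factor greater than $1$. Then the problem is NEXPTIME-complete. In every other case it is PSPACE-complete (Theorem 18).

In the PSPACE cases, space polynomial in the formula and in $\log k$ suffices, and the problem is no harder than propositional LTL. In the other cases no such algorithm exists unless PSPACE = NEXPTIME. The same classification holds for reachability in $k$ steps.

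The main difficulty is the real upper bound, since a model may need numbers with exponentially many digits even in the PSPACE cases. We show that few such numbers matter. Without a ping-pong pair, $k$ applications of finitely many partial affine maps lead from any point to at most $2^{(\log k)^{O(1)}}$ points (Theorem 9).

Section 2 discusses earlier work, and Section 3 recalls the logic. Section 4 relates satisfiability to bounded reachability and gives a general lower bound. Section 5 proves the growth theorem. Sections 6 and 7 classify the real and the integer systems, and Section 8 lists open questions.

## 2 State of the art

Over infinite sequences of valuations, LTL with difference constraints is undecidable [6]. Demri and D'Souza [7] extend this to systems with a counting mechanism, and prove PSPACE-completeness for orders such as $(\mathbb Z,<,=)$. Decidable fragments over finite traces are studied in [11].

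The closest work is [2] and its continuation [3]. They reduce bounded satisfiability to an SMT instance of size polynomial in the value of $k$, and [3] proves the method complete for certain order and periodicity constraints. These encodings also bound the propositional lasso by $k$. The NP bound stated in [2] for difference logic needs that restriction and a unary $k$. Without the restriction, the problem contains LTL satisfiability, which is PSPACE-hard [19].

Binary bounds have been studied for particular expressive models. Time-bounded reachability for rectangular hybrid automata with nonnegative rates is NEXPTIME-complete [4]. Checking a binary bound on the runtime of an integer linear loop is coNEXPTIME-complete [17]. Storing a long string in one number, as our lower bounds do, goes back at least to Fischer and Rabin [10]. The extreme cases of our classification, pure difference logic and full linear arithmetic, are thus accessible by standard methods. The contribution is the treatment of all the systems in the two families, for which we know of no earlier classification.

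Section 5 borrows from one-dimensional dynamics. The alternative between invariant measures and ping-pong, or resilient orbits, originates with Sacksteder; see [8, Proposition 5.1] and [12]. Our proof of the version we need combines a theorem of Tarski with a counting argument in the style of Misiurewicz [15]. Decomposing an action into levels, with translation numbers on each, follows Cantwell and Conlon [5] and Navas [16]. A polynomial/exponential alternative is known for certain compactly generated homogeneous pseudogroups [1]. Our maps may be cut off at arbitrary endpoints, and compact generation is not assumed. The new step is a polylogarithmic bound on the number of levels needed to separate the points of a ball.

## 3 Temporal Logic over Linear Constraint Systems

A constraint system $\mathcal D=\langle D,\Pi\rangle$ consists of a domain and a family of relations on it. A relation is *$\exists$-definable* if an existential first-order formula over $\Pi$ defines it. Negated atoms are allowed.

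**Definition 1.** A *real linear system* has domain $\mathbb R$. Its relations are $x<y$, $x=y$, all $x<c$ and $x=c$ with $c\in\mathbb Q$, and finitely many *additional relations*, each a Boolean combination of linear inequalities with rational coefficients.

An *integer linear system* has domain $\mathbb Z$. Its relations are all $x<y+c$, $x=y+c$, $x<c$ and $x=c$ with $c\in\mathbb Z$, and finitely many additional relations definable in Presburger arithmetic.

The system is always fixed, and constants in the input are written in binary.

Formulae of CLTLB($\mathcal D$) are given by
$$\phi::=p\mid R(\alpha,\dots,\alpha)\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf X\phi\mid\mathbf Y\phi\mid\phi\,\mathbf U\,\phi\mid\phi\,\mathbf S\,\phi,\qquad \alpha::=x\mid \mathbf X\alpha\mid\mathbf Y\alpha,$$
where $p$ is a proposition and $R\in\Pi$. Temporal operators have their usual meaning over $\mathbb N$. The *depth* of a term is its number of $\mathbf X$'s minus its number of $\mathbf Y$'s. At instant $i$, a term of depth $j$ in the variable $x$ reads the *cell* $(i+j,x)$. Let $\lfloor\phi\rfloor_x$ and $\lceil\phi\rceil_x$ be the least and the greatest among $0$ and the depths of the terms of $\phi$ in $x$. Without the subscript, they range over all variables.

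A *$k$-partial valuation* [2] gives every cell a set of values, which must be a singleton in the *window* $\lfloor\phi\rfloor_x\le i\le k+\lceil\phi\rceil_x$. A constraint holds if it holds for every choice of values from the cells it reads. As in the decidability proof of [2], formulae are put in positive normal form, and a negated constraint stands for the complement relation.

Emptying all cells outside the window preserves satisfaction. We may therefore assume that a constraint literal is true whenever it reads such a cell, and has its ordinary meaning otherwise.

The problem $\mathrm{SAT}(\mathcal D)$ asks, given $\phi$ and $k$ in binary, whether $\phi$ holds at instant $0$ for some $k$-partial valuation and some infinite sequence of truth assignments to the propositions.

## 4 Bounded Reachability with a Binary Bound

**Definition 2.** An instance of $\mathrm{BR}(\mathcal D)$ consists of a number $k$ in binary and quantifier-free formulae $I(u)$, $T(u,u')$, $F(u)$, where $u$ is a tuple of Boolean and $D$-valued variables. It is positive if there are $u_0,\dots,u_k$ satisfying $I(u_0)$, $F(u_k)$, and $T(u_i,u_{i+1})$ for all $i<k$.

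This problem is PSPACE-hard with Boolean variables alone, since they can describe the configurations of a polynomial-space machine.

**Lemma 3.** *Let $\mathcal D$ be a constraint system with equality.*

1. *$\mathrm{BR}(\mathcal D)$ reduces to $\mathrm{SAT}(\mathcal D)$ in polynomial time.*
2. *Every instance $(\phi,k)$ of $\mathrm{SAT}(\mathcal D)$ is equivalent to a disjunction of instances of $\mathrm{BR}(\mathcal D)$ with bound $k+O(|\phi|)$. These have polynomial size and can be enumerated in polynomial space.*

*Proof.* (1) Use propositions for a binary counter $t$, and take
$$I\wedge t=0\wedge\big((t\ne k\wedge \mathbf Xt=t+1\wedge T(u,\mathbf Xu))\ \mathbf U\ (t=k\wedge F)\big).$$
Only the cells of instants $0,\dots,k$ matter.

(2) Replace each constraint literal by a fresh proposition, and take the standard tableau automaton of the resulting formula [14]. Its states are bit vectors of polynomial length that include the current truth assignment. Its initial states and transitions are described by Boolean formulae of polynomial size.

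From instant $k'=k+\lceil\phi\rceil-\lfloor\phi\rfloor+1$ on, every constraint literal is true. In polynomial space we can enumerate the states $q$ that have an accepting run on which all fresh propositions are always true.

For each such $q$, ask for a path of length $k'$ from an initial state to $q$. Along the path, keep the current instant $i$ in binary, together with the cells of instants $i+\lfloor\phi\rfloor,\dots,i+\lceil\phi\rceil$. Each step shifts these cells. It also requires each true fresh proposition to imply its literal, unless that literal reads outside the window. Fresh propositions occur only positively, so $\phi$ is satisfiable exactly when one of these paths exists. ∎

**Corollary 4.** *For a real or integer linear system, both problems are PSPACE-hard and in NEXPTIME. If $\mathrm{BR}(\mathcal D)$ is in PSPACE, so is $\mathrm{SAT}(\mathcal D)$. With $k$ in unary, $\mathrm{SAT}(\mathcal D)$ is PSPACE-complete.*

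*Proof.* Unrolling a path gives an existential sentence of linear real or integer arithmetic, and both existential theories are in NP. The claims follow from Lemma 3 and [19]. ∎

Both NEXPTIME lower bounds come from a value that commits a computation to a long string.

**Definition 5.** A *memory* consists of $\exists$-definable relations $A(\bar x)$, $T_0(\bar x,\bar x')$, $T_1(\bar x,\bar x')$ and $O(\bar x,z)$ with the following property. For $\sigma\in\{0,1\}^N$, let $Z_\sigma$ be the set of all $z$ for which some $\bar x_0,\dots,\bar x_N$ satisfy
$$A(\bar x_0)\wedge\bigwedge_{t<N}T_{\sigma_t}(\bar x_t,\bar x_{t+1})\wedge O(\bar x_N,z).$$
For each $N$, these sets are nonempty and pairwise disjoint.

**Lemma 6.** *If a linear system $\mathcal D$ has a memory, then $\mathrm{BR}(\mathcal D)$ and $\mathrm{SAT}(\mathcal D)$ are NEXPTIME-complete.*

*Proof.* We reduce Succinct 3SAT, which is NEXPTIME-complete [18, Chapter 20], to $\mathrm{BR}(\mathcal D)$. An instance has $N=2^n$ variables and $N$ clauses, and a circuit computes the literals of a clause from its number.

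The path has steps $(c,t)$, for $0\le c<N$ and $0\le t\le N$, in lexicographic order. Boolean variables hold $c$, $t$, the gates of the circuit on input $c$, a freely chosen bit $b$, and a flag. A variable $z$ stays constant throughout.

* If $t=0$, we require $A(\bar x)$, and the flag is false.
* If $t<N$, we require $T_b(\bar x,\bar x')$. The next flag is true iff the current flag is true or giving value $b$ to variable $t$ satisfies clause $c$.
* If $t=N$, we require $O(\bar x,z)$, and the flag is true.

Existential witnesses are held in extra variables, chosen anew at each step. For each $c$, the chosen bits spell a string $\sigma$ that satisfies clause $c$ and has $z\in Z_\sigma$. By disjointness, it is the same string for all $c$. Conversely, a satisfying assignment $\sigma$ and any $z\in Z_\sigma$ give a path. Lemma 3 and Corollary 4 finish the proof. ∎

## 5 Growth of Affine Interval Systems

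**Definition 7.** An *interval system* is a finite set $S$ of affine bijections between open, possibly unbounded, intervals of $\mathbb R$, closed under inverses. A *word* is a composition of members of $S$, with its natural domain. The empty word is the identity of $\mathbb R$. The ball $B(x,k)$ is the set of images of $x$ under words of length at most $k$, and $B(E,k)=\bigcup_{x\in E}B(x,k)$.

A *fork*, or ping-pong pair, on an interval $J=[a,b]$ with rational $a<b$ is a pair of increasing affine maps that send $J$ to disjoint subsets of $J$. We say that $S$ *has a fork* if two words defined on some such $J$ form one.

A fork forces exponential growth of some balls. This section bounds all balls when there is no fork.

We first make the maps increasing. Let $X$ consist of two lines indexed by $\varepsilon=\pm1$, where the point $y$ of line $\varepsilon$ represents the real number $\varepsilon y$. A map $s$ whose slope has sign $\eta$ lifts to the increasing maps $y\mapsto\varepsilon\eta\,s(\varepsilon y)$, from line $\varepsilon$ to line $\varepsilon\eta$. Extend each lifted map to the left endpoint of its domain, if that is finite. Call the resulting maps *letters*, and let $n$ be their number. It suffices to bound balls in $X$.

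A *segment* is a bounded nonempty interval $[a,b)$ in one line. If $S$ has no fork, then:

$(*)$ No two words in the letters are defined on a segment $A$ and send it to disjoint subsets of $A$.

Indeed, if $u,v$ did so, then $uv$ and $vu$ would send $A$ into a compact subset of its interior. They would form a fork on any rational compact interval that lies in the interior and contains this subset. On the interior of $A$ these words use no added endpoint, so they give a fork of $S$.

We use Tarski's theorem [21, Theorem 9.1]. In a commutative monoid, write $a\le b$ if $a+c=b$ for some $c$. If $(r+1)e\not\le re$ for all $r\in\mathbb N$, then some homomorphism to $([0,\infty],+)$ sends $e$ to $1$.

**Lemma 8.** *Suppose $S$ has no fork, and let $E$ be a nonempty finite union of segments. There is a finitely additive function $\mu$, from finite unions of segments to $[0,\infty]$, such that $\mu(E)=1$ and $\mu(s(A))=\mu(A)$ whenever a letter $s$ is defined on a segment $A$.*

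*Proof.* Consider finite sums of indicator functions of segments. Identify $\sum_i 1_{A_i}$ with $\sum_i1_{w_i(A_i)}$ whenever each word $w_i$ is defined on $A_i$. Two decompositions of one function have a common refinement, so this is an equivalence relation compatible with addition. Apply Tarski's theorem to the quotient monoid and the class $e$ of $1_E$. It remains to refute $(r+1)e\le re$.

This inequality implies $r\ge1$ and $me\le re$ for $m=2r+1$. So there is a finite indexed family of restrictions of words to segments, with all domains and images in $E$, such that each point of $E$ lies in at most $r$ domains and in exactly $m$ images. Cut $E$ into finitely many segments, called *atoms*, and split the maps so that every domain is an atom. Each atom is then the domain of at most $r$ maps.

A *chain* is a sequence $f_1,\dots,f_t$ from the family such that $f_t\circ\dots\circ f_1$ has nonempty domain. Its domain and image are segments. Each point of $E$ is in the image of $m^t$ chains of length $t$, and in the domain of at most $r^t$.

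Call position $i$ *full* if $i=1$ or the image of $f_1,\dots,f_{i-1}$ contains the atom $\operatorname{dom}f_i$. In that case $f_1,\dots,f_j$ and $f_i,\dots,f_j$ have the same image for all $j\ge i$. We count two kinds of chains of length $t$.

(a) There are $O((2r)^t)$ chains in which only the first position is full. This is because a segment meets at most two atoms that it does not contain.

(b) For an atom $A$, at most $r^t$ chains start in $A$ and have an image containing $A$. Their domains intersect pairwise, since otherwise two of their inverses violate $(*)$. Finitely many pairwise intersecting intervals have a common point, which gives the bound.

Now take any chain, starting in an atom $A$. Cut it before the last full position whose atom is $A$, and again before the next full position, if there is one. This removes a possibly empty piece of kind (b) and a piece of kind (a). In the remainder, $A$ never occurs at a full position. Repeating this cuts the chain into a number of pieces that is at most twice the number of atoms.

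Hence there are at most $(t+1)^{O(1)}(2r)^t$ chains of length $t$. For large $t$ this is less than $m^t$, a contradiction. ∎

**Theorem 9.** *If an interval system $S$ has no fork, there is a constant $e$ such that $|B(x,k)|\le 2^{(2+\log_2k)^e}$ for all $x\in\mathbb R$ and $k\ge1$.*

*Proof.* Fix a ball $B=B(x,k)$ in $X$.

*Step 1: levels.* We choose measures $\mu_0,\mu_1,\dots$ in turn. Let $E_i$ be the union of the segments $[y,y')$ with $y,y'\in B$ that are null for all $\mu_g$ with $g<i$. If $E_i\ne\emptyset$, take $\mu_i$ from Lemma 8 with $\mu_i(E_i)=1$. At least one of these segments gets positive measure, so eventually $E_L=\emptyset$. Put $\mu_L=0$ and stop.

Two points of one line of $X$ are in the same *$i$-block* if they are equal, or the segment between them is null for all $\mu_g$ with $g<i$ and has finite $\mu_i$-measure. Blocks are intervals, and $(i+1)$-blocks refine $i$-blocks. Two points in the domain of a letter share an $i$-block iff their images do.

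Choose a base point in each block, taking the midpoint if the block is bounded. Let $F_i(y)$ be the signed $\mu_i$-distance to $y$ from the base point of its $i$-block. Then $F_i$ is constant on $(i+1)$-blocks. For points of $B$, the choice of the $E_i$ gives three facts.

* Points on the same line share a $0$-block.
* Points in the same $i$-block share an $(i+1)$-block iff they have the same value of $F_i$.
* Distinct points lie in distinct $L$-blocks.

So a point of $B$ is determined by its line and its values $F_0,\dots,F_{L-1}$.

*Step 2: edges.* An *edge* of level $i$ is a pair $(C,s)$, where $C$ is an $i$-block meeting the domain of the letter $s$. It leads to the block containing $s(C\cap\operatorname{dom}s)$. Its *weight* is $F_i(s(y))-F_i(y)$, which by invariance is the same for all $y\in C\cap\operatorname{dom}s$.

The edge is *extreme* if $C$ is the first or the last block meeting $\operatorname{dom}s$. Its *kind* is then $(s,\text{first})$ or $(s,\text{last})$; it may have both. Each level has at most one edge of each of the $2n$ kinds. Edges project to all lower levels, and an extreme edge projects to an extreme edge of the same kind.

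All other edges are *inner*. For an inner edge, $C$ is bounded and contained in $\operatorname{dom}s$. The reverse edge is also inner, so $s$ maps $C$ onto the target block. Thus $s$ preserves midpoints, and the weight is $0$. Moreover, all paths of inner edges from $C$ to a block $C'$ induce the same map on $C$. The reason is that an increasing affine bijection between two bounded intervals is unique.

Each $y\in B$ is reached from $x$ in at most $k$ steps. The difference $F_i(y)-F_i(x)$ is determined by how often these steps use each extreme edge of level $i$. Therefore
$$|B|\le 2(k+1)^{2nL}.\tag{1}$$
It remains to bound $L$.

*Step 3: shortest cycles.* Let $H_i$ be the graph of the $i$-blocks meeting $B$, with the edges induced by steps $y\mapsto s(y)$ inside $B$. If $g<j$ and a path of $H_j$ leads from $C$ to $C'$, then
$$\text{its projection to }H_g\text{ has weight }F_g(C')-F_g(C).\tag{2}$$

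For $i<L$, some two points of $B$ share an $i$-block and have different values of $F_i$. Joining them through $x$ gives a closed path in $H_i$ of nonzero weight and length at most $2k$. Let $c_i$ be a shortest closed path of nonzero weight in $H_i$, and let $\ell_i\le2k$ be its length. By minimality it repeats no vertex. It contains an extreme edge, and we let it start with one.

**Claim.** Put $\kappa=(2n+1)^{2n+1}$. For each $h$, at most $\kappa$ levels $j$ with $h\le j<L$ satisfy
$$\ell_g>\ell_j/2\quad\text{for all }h\le g<j.\tag{3}$$

Let $j$ satisfy (3). We first show that the projection of $c_j$ to $H_h$ repeats no vertex. Otherwise two distinct vertices of $c_j$ lie in one $h$-block. Let $g$ be the last level at which they lie in one block, so $h\le g<j$. Their values of $F_g$ differ. By (2), the shorter of the two arcs between them projects to a closed path of nonzero weight in $H_g$. Then $\ell_g\le\ell_j/2$, contrary to (3).

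Define the *signature* of $j$ to be a kind of the first edge of $c_j$, together with the sequence of extreme edges in the projection of $c_j$ to $H_h$. That sequence has no repetition, so there are at most $\kappa$ signatures.

Suppose that two levels $i<j$ satisfying (3) have the same signature. Let $c'$ be the projection of $c_j$ to $H_i$. By (2), its weight is $0$. In $c'$ and in $c_i$, mark the edges that project to extreme edges of level $h$. We show by induction that the two paths have the same marked edges.

Their first edges coincide, being extreme edges of level $i$ of the same kind. Suppose the $r$-th marked edges coincide and end in the $i$-block $C$. In both paths, the unmarked stretch that follows projects to an inner path of level $h$. The two projections have the same ends, because the signatures agree. They therefore induce the same map, and both stretches lead from $C$ to the same $i$-block. The next marked edges have the same source and the same letter, so they coincide.

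Unmarked edges are inner at level $i$ and have weight $0$. Hence $c_i$ has the same weight as $c'$, namely $0$. This contradiction proves the Claim.

*Step 4: counting levels.* Let $a_j=\lfloor\log_2\ell_j\rfloor$, which lies between $0$ and $A=\lfloor\log_22k\rfloor$. Call $j\ge h$ *visible from $h$* if $a_g\ge a_j$ for all $h\le g<j$. A visible level satisfies (3). Let $\nu_h\in\mathbb N^{A+1}$ count, for each $a=0,\dots,A$, the levels $j$ visible from $h$ with $a_j=a$. Its entries sum to at most $\kappa$.

Passing from $\nu_{h+1}$ to $\nu_h$ leaves the entries below $a_h$ unchanged and increases entry $a_h$ by one. So the vectors increase strictly in lexicographic order as $h$ decreases, and are all distinct. It follows that $L\le(A+2)^\kappa$. Together with (1), this proves the theorem. ∎

## 6 Complexity over the Reals

We first turn small growth into an algorithm, using test points in the manner of Ferrante and Rackoff [9]. An interval system is *rational* if its coefficients and finite endpoints are rational. Let $\mathcal R_S$ be the real order with rational constants and the relations "$x\in\operatorname{dom}s$ and $y\bowtie s(x)$", for $s\in S$ and ${\bowtie}\in\{<,=,>\}$.

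**Lemma 10.** *If $S$ is a rational interval system with no fork, the first-order theory of $\mathcal R_S$ is in PSPACE. Consequently, $\mathrm{BR}(\mathcal D)$ is in PSPACE for every real linear system whose additional relations are definable in $\mathcal R_S$.*

*Proof.* Let $q(K)$ be the bound of Theorem 9 for radius $K$. Let $\Gamma_r$ be the set of nonempty partial maps given by words of length at most $2^r$, and let $P$ be the set of finite endpoints of domains in $S$.

At a finite endpoint of the domain of a word, the longest initial part of the word that is defined there leads into $P$. So all endpoints of domains in $\Gamma_r$ belong to $B(P,2^r)$. A map with a given domain is determined by its values at two chosen points. Therefore
$$|\Gamma_r|\le(|P|\,q(2^r)+2)^2\,q(2^r)^2\le 2^{(r+2)^{O(1)}}.$$

Take a prenex sentence with $m$ quantifiers. Let $E$ consist of $0$, the constants of the sentence, and the finite domain endpoints and isolated fixed points of the members of $\Gamma_m$. An *$r$-atom* is a formula $x\bowtie c$ with $c\in B(E,2^r)$, or a formula "$x\in\operatorname{dom}w$ and $y\bowtie w(x)$" with $w\in\Gamma_r$. We claim that the subformula with $r$ quantifiers is equivalent to a Boolean combination of $r$-atoms. This is clear for $r=0$.

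To eliminate a quantifier on $y$, call *critical* the points of $B(E,2^r)$ and the defined terms $w(x)$, where $w\in\Gamma_r$ and $x$ is another variable. Every $r$-atom is decided by $r$-atoms without $y$ and by comparisons of $y$ with critical terms. For $x\bowtie w(y)$, use $w^{-1}(x)$ and the endpoints of the domain and range of $w$. For $y\bowtie w(y)$, use the domain endpoints and the isolated fixed point, if any. So the quantified formula depends only on $r$-atoms without $y$ and on the order of the critical terms.

That order is described by $(r+1)$-atoms. The comparison of $w(x)$ with $c$ is either constant on the domain of $w$ or a comparison of $x$ with $w^{-1}(c)$. To compare $w(x)$ with $v(x')$, first compare $w(x)$ with the endpoints of the range of $v$. If it lies inside that range, compare $v^{-1}w(x)$ with $x'$. This proves the claim.

Put $W_0=E$. Let $W_i$ consist of $B(W_{i-1},2^m)$, the midpoints of its consecutive elements, and one point beyond each end. If the first $i-1$ variables have values in $W_{i-1}$, then $W_i$ realizes every possible position relative to the critical terms. Hence the $i$-th quantifier may range over $W_i$. Since $|W_i|\le2q(2^m)|W_{i-1}|+1$, all these sets have at most exponential size.

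The table $\Gamma_{r+1}$ is computed from $\Gamma_r$ by composing all pairs and deleting empty maps and duplicates. The table $W_i$ is computed from $W_{i-1}$ and $\Gamma_m$. Represent rationals by unreduced fractions. Each of these $O(m)$ rounds multiplies the bit length of the numbers by at most a constant. Each round also runs in space logarithmic in the size of its tables, since it needs only loops over entries and a bounded number of additions, multiplications and comparisons at a time.

All tables thus have exponential length. By recomputing bits on demand instead of storing tables, we obtain any bit of any table in polynomial space. The sentence is then evaluated by storing one table index for each quantifier.

For $\mathrm{BR}(\mathcal D)$, use the doubling construction of [20]. Let $P_0(u,u')$ be $u=u'$, and put
$$P_{2t+1}(u,u'):=\exists v\,(P_{2t}(u,v)\wedge T(v,u')),$$
$$P_{2t}(u,u'):=\exists v\,\forall a,b\,\big((a,b)\in\{(u,v),(v,u')\}\to P_t(a,b)\big)\qquad(t\ge1).$$
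The sentence $\exists u,u'\,(I(u)\wedge P_k(u,u')\wedge F(u'))$ has polynomial size and expresses the instance. ∎

We next extract an interval system from an arbitrary real linear system $\mathcal D$. This needs care, because the lower bound can use only existential definitions. The relation $y>2x$, for example, offers no direct way to express $y=2x$. We therefore work with strict comparisons.

**Definition 11.** An affine function $g$ is *comparable on* an interval $J$ if the relations $x\in J\wedge y<g(x)$ and $x\in J\wedge y>g(x)$ are $\exists$-definable. The system $\mathcal D$ *defines a fork* if both maps of some fork on an interval $J$ are comparable on $J$.

Let $\ell$ be a rational affine form, viewed as a function of the variables that occur in it. It is *testable* at a zero $a$ if, for some open rational box $U\ni a$, both $U\cap\{\ell>0\}$ and $U\cap\{\ell<0\}$ are $\exists$-definable. A rational affine bijection $s$ between open intervals is *testable* if $y-s(x)$ is testable at every point of its graph.

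Inverses and restrictions of testable maps are testable.

**Lemma 12.** *A real linear system $\mathcal D$ defines a fork in each of the following cases.*

1. *Some interval system of testable maps has a fork.*
2. *Some form with at least three variables is testable at some point.*

*Proof.* (1) We show that every word is comparable on each rational compact interval $J$ in its domain. For a single map $s$, finitely many testing boxes cover its graph over $J$. For $x\in J$, we have $y>s(x)$ iff there is $y'\le y$ such that $(x,y')$ lies in one of the boxes and $y'>s(x)$. The other inequality is symmetric.

For a word $w\circ s$, choose a rational compact interval $J'\subseteq\operatorname{dom}w$ with $s(J)$ in its interior. If $w$ is increasing, then for $x\in J$,
$$y>w(s(x))\iff\exists z\in J'\,(z>s(x)\wedge y>w(z)).$$
If $w$ is decreasing, use $z<s(x)$ instead. Induction on the length of the word completes the argument.

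(2) Move to a nearby rational zero, and fix all but three variables at their values there. After a rational affine change of each remaining coordinate, both $Z>X+Y$ and $Z<X+Y$ are $\exists$-definable near the origin. For small $X,X'$ and small rational $c$, the inequality $X'>2X+c$ holds iff there are small $Y,Z,Z'$ with
$$X+0<Z,\qquad Z<0+Y,\qquad X+Y<Z',\qquad Z'<X'+(-c).$$
Reversing all four inequalities defines $X'<2X+c$. So for small rational $\delta>0$, the maps $X\mapsto(X\pm\delta)/2$ are testable on $(-2\delta,2\delta)$. Their squares form a fork on $[-\delta,\delta]$. Return to the original coordinate and apply (1). ∎

**Lemma 13.** *If a real linear system $\mathcal D$ defines no fork, there is a rational interval system $S$ of testable maps such that every additional relation of $\mathcal D$ is quantifier-free definable in $\mathcal R_S$.*

*Proof.* It suffices to treat one relation $R\subseteq\mathbb R^n$. Fix finitely many rational affine forms whose signs determine $R$. Their nonempty sign classes, called *faces*, are convex and relatively open. The projection $\pi_i(F)$ of a face on a coordinate is a rational point or an open interval with rational or infinite endpoints.

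A *tie* of $F$ is an equation valid on $F$ of one of two types:

* $x_i=c$;
* $x_j=s(x_i)$, where $i\neq j$, the coordinate $x_i$ is not constant on $F$, and $s$ is a testable map with domain $\pi_i(F)$.

There are finitely many ties. Let $L_F$ be the affine space defined by the ties of $F$.

**Claim.** Every $a\in F$ has a neighbourhood $U$ such that $R$ is constant on $L_F\cap U$.

The Claim implies the lemma. Let $S$ consist of the maps in all ties and their inverses. Classify tuples by the comparisons of their coordinates with all constants and endpoints in ties, and by all defined comparisons $x_j\bowtie s(x_i)$ with $s\in S$. There are finitely many classes, each convex and quantifier-free definable. The class of a point of $F$ is contained in $L_F$. So $R$ is locally constant on each class, and hence constant on it.

We prove the Claim by downward induction on $\dim F$. Suppose it fails at a point of $F$. Near $F$, membership in $R$ depends only on the forms that vanish on $F$. These forms and $L_F$ are invariant under translations along $F$, so the Claim fails at every point of $F$. In particular, the affine hull $V$ of $F$ is a proper subspace of $L_F$.

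The ties of the second type divide the nonconstant coordinates into connected *groups*. Choose a *leader* in each group. The leaders are free coordinates on $L_F$. Among the nonzero rational affine forms in the leaders that vanish on $V$, choose $\ell$ with a minimal set of variables. It has at least two variables, since no leader is constant on $V$. By minimality, the projection of $V$ on these variables is the whole hyperplane $\ell=0$.

We show that $\ell$ is testable at the projection of every $a\in F$. This is a contradiction. With three or more variables it contradicts Lemma 12, and with two it gives a tie between different groups.

*The relation near $a$.* Take an open rational box $U\ni a$ on which the forms that do not vanish on $F$ keep their signs. Then $V\cap U=F\cap U$. Every other face $F'$ meeting $U$ has larger dimension and has $F$ in its closure.

Let $U_0$ be the slice of $U$ in which the coordinates that are constant on $F$ have their values on $F$. The *pattern* of a point of $U_0$ lists the signs of $x_j-s(x_i)$ for the ties of $F$, with $s$ read as an affine function on $\mathbb R$. Pattern classes are convex, and the class with all signs zero is $L_F\cap U$.

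A tie of a face $F'$ as above holds on $F$ by continuity. If its coordinates are constant on $F$, it holds throughout $U_0$. Otherwise it restricts to a tie of $F$. Indeed, the open interval $\pi_i(F)$ lies in the closure of $\pi_i(F')$, and hence in $\pi_i(F')$. Thus the pattern class of any $b\in U_0\cap F'$ is contained in $L_{F'}$. By induction, $R$ is locally constant at $b$ on that class. It follows that:

(i) $R$ is constant on every pattern class other than $L_F\cap U$;

(ii) $R$ is constant on $V\cap U$ and on each component of $(L_F\setminus V)\cap U$.

Since $R$ is not constant on $L_F\cap U$, (ii) leaves two cases. In the first, $R$ or its complement coincides there with $V$. In the second, $V$ is the hyperplane $\ell=0$ of $L_F$, and $R$ and its complement coincide there with its two sides, one open and one closed.

In both cases there is $R^+\in\{R,\neg R\}$ whose trace on $L_F\cap U$ is that of $V$, of $\{\ell>0\}$, or of $\{\ell\ge0\}$. The same is true for $-\ell$, so it suffices to define $\ell>0$ near $a$.

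*Forcing ties by counting.* Call a group *idle* if the coordinate direction of its leader in $L_F$ is parallel to $V$. Such a leader does not occur in $\ell$. Fix the idle groups at rational values in $U$ that satisfy their ties, obtaining a slice $U_1\subseteq U_0$. After moving $a$ along $V$, we may assume $a\in U_1$.

Two points $b,b'\in U_1$ are *distinguished in a group $G$* if there is $u\in U_1$ with the following property: replacing the $G$-coordinates of $u$ by those of $b$, and by those of $b'$, gives two points that disagree on $R$. This relation is $\exists$-definable. We need two facts about non-idle groups $G$.

First, suppose $b$ and $b'$ have the same signs on the ties within $G$, and one of these signs is nonzero. By (i), they are not distinguished in $G$. Let $p$ be the number of patterns and put $N=np+1$. Among $N$ points that are pairwise distinguished in every non-idle group, at most $p$ violate a tie of any given group. So at least one of them lies in $L_F$.

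Second, points of $L_F\cap U_1$ close enough to $a$ are distinguished in $G$ whenever their $G$-leaders differ. To see this, note that the leader is not constant on $V$, so we can choose $u\in V\cap U_1$ with any nearby value of it. In the first case above, give it the value it has in $b$. One replacement is then in $V$ and the other is not. In the second case, give it a value strictly between those in $b$ and $b'$. The two replacements are then on opposite sides of $V$.

*The definition.* Write $\ell=\lambda_0+\sum_i\lambda_ix_i$, where the sum is over the variables of $\ell$. Let $\Phi(x)$ say that there are $N$ points of $U_1$, pairwise distinguished in every non-idle group, such that each of these points $b$ satisfies $R^+$ and $\lambda_i(x_i-b_i)>0$ for all $i$. This is an existential formula.

If $\Phi(x)$ holds, one witness $b$ lies in $L_F$, so $\ell(x)>\ell(b)\ge0$.

Conversely, let $x$ be close to the projection of $a$, with $\ell(x)>0$. Move each $x_i$ by $\ell(x)/\sum_j|\lambda_j|$ against the sign of $\lambda_i$. The result is a zero of $\ell$, which lifts to a point $v\in V\cap U_1$ close to $a$. Arbitrarily near $v$ there are $N$ points of $L_F\cap U_1$ that satisfy $R^+$ and have pairwise different leaders in every non-idle group. By the second fact, they witness $\Phi(x)$. Hence $\ell$ is testable. ∎

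**Theorem 14.** *Let $\mathcal D$ be a real linear system. If $\mathcal D$ defines a fork, then $\mathrm{SAT}(\mathcal D)$ and $\mathrm{BR}(\mathcal D)$ are NEXPTIME-complete. Otherwise both are PSPACE-complete, and the first-order theory of $\mathcal D$ is in PSPACE.*

*Proof.* Suppose $\mathcal D$ defines the fork $g_0,g_1$ on $J=[a,b]$. We build a memory on two variables $l,h$. Let $A$ be $l=a\wedge h=b$, let $O$ be $l<z<h$, and let $T_i$ be
$$l,h\in J\ \wedge\ g_i(l)<l'<h'<g_i(h).$$
Then $Z_\sigma$ is a nonempty subset of $g_{\sigma_{N-1}}\circ\dots\circ g_{\sigma_0}(J)$. For distinct strings of equal length these intervals are disjoint, as one sees at the last position where the strings differ. Lemma 6 applies.

Suppose $\mathcal D$ defines no fork. The system $S$ of Lemma 13 has no fork, by Lemma 12. Lemma 10 and Corollary 4 give the result. ∎

As an example, take the additional relations
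$$0<x<1\wedge y=2x\qquad\text{and}\qquad x>\theta\wedge y=x+1.$$
For $\theta=0$ they define the fork $(x+1)/4$, $(x+2)/4$ on $[1/4,3/4]$, so satisfiability is NEXPTIME-complete. For $\theta=1$ they are the two pieces of one injective map. Balls then have at most $2k+1$ points, so there is no fork, and satisfiability is PSPACE-complete by Lemma 10. This holds although repeated halving forces numbers with about $k$ digits.

Lemma 10 applies in the same way to any injective rational piecewise affine map with finitely many pieces. It also applies to any finite set of constraints $y\bowtie\lambda x$ with $\lambda\in\mathbb Q$, because two contractions fixing $0$ cannot form a fork.

## 7 Complexity over the Integers

Let $\mathcal D$ be an integer linear system. We use the theorem of Ginsburg and Spanier [13] that every Presburger set is a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_r$. The $p_i$ are called *periods*. A set *follows* a nonzero vector $d$ if it is infinite and stays within bounded distance of the ray $\mathbb R_{\ge0}d$.

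**Definition 15.** A *link* is a pair $(d_1,d_2)$ of nonzero rationals that is followed by some $\exists$-definable binary relation. The system *stretches* if it has a link with $d_2/d_1>1$.

A Presburger relation following $(d_1,d_2)$ contains an arithmetic progression in that direction. So a finite union of its translates contains all integer points within any prescribed distance of the ray. This *thickening* preserves $\exists$-definability. Composing thickened relations shows that links $(d_1,d_2)$ and $(d_2,d_3)$ give a link $(d_1,d_3)$. Links can also be swapped and scaled by positive rationals.

Suppose $\mathcal D$ does not stretch. Then a link whose entries have the same sign has equal entries. By composition, there is at most one link with opposite signs, up to swapping and scaling. We define *heights* $\|x\|=\max(\alpha x,-\beta x)$ as follows.

* If there is a link $(\beta,-\alpha)$ with positive integers $\alpha,\beta$, fix one and use the corresponding height.
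* Otherwise use two heights, given by $(\alpha,\beta)=(1,0)$ and $(0,1)$.

In either case, every link satisfies $\|d_1\|=\|d_2\|$ for each height.

**Lemma 16.** *Let $Z\subseteq\mathbb Z^n$ be $\exists$-definable, and let $\gamma$ be a linear form that is unbounded above on $Z$. Then some $\exists$-definable subset of $Z$ follows a rational vector $d$ with $\gamma(d)>0$.*

*Proof.* Write $Z$ as a projection of a quantifier-free definable set $Y$. Intersect $Y$ with an orthant on which $\gamma$ is still unbounded, and write it as a finite union of linear sets with nonzero periods. The periods lie in the closed orthant, and $\gamma$ is positive on one of them.

Normalize the periods so that the absolute values of their entries sum to $1$. They then lie in an affine hyperplane that misses the origin. Their convex hull has a vertex $d$ with $\gamma(d)>0$. So there is a linear form $h$ with $h(d)=0$ that is positive on every period not parallel to $d$. Put
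$$Y'=\{y\in Y: y-p\notin Y\text{ for every period }p\text{ with }h(p)>0\}.$$
This set is $\exists$-definable, because $Y$ is quantifier-free definable and $\mathcal D$ has translations. Its points use only periods parallel to $d$, so it stays near the ray of $d$.

Take a progression $b+\mathbb Np\subseteq Y$ with $p$ parallel to $d$. The form $h$ is constant on it and bounded below on $Y$. From any point of the progression, a bounded number of subtractions of periods therefore leads into $Y'$. So $\gamma$ is unbounded on $Y'$, and the projections of $Y'$ and $d$ are as required. ∎

**Lemma 17.** *Suppose $\mathcal D$ does not stretch, and fix one of its heights. There are integers $C>M>0$ with the following property. Let $R$ be an additional relation and $x$ a tuple. Suppose the heights of some coordinates of $x$ exceed both $0$ and the heights of all remaining coordinates by at least $C$. Move these coordinates towards $0$ so that their heights drop by $M$. Then membership in $R$ is unchanged.*

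*Proof.* Write the additional relations as Boolean combinations of linear inequalities and congruences. Let $M$ be the product of the moduli and of the nonzero numbers among $\alpha,\beta$. Every displacement is then a multiple of all moduli.

Suppose no $C$ works. Add a dummy coordinate that equals $0$ and does not move. There are counterexamples for arbitrarily large $C$ that share the relation $R$, the displacement vector $v$, the signs of the coordinates, and the order of their heights. Let $i$ be a lowest moving coordinate and $j$ a highest fixed one.

Let $Z$ consist of the tuples $x$ with these signs such that $x$ and $x-v$ disagree on $R$, and whose heights are in the given order up to a bounded error. The last condition can be imposed by an existential formula that all the chosen counterexamples satisfy. Coordinates of equal sign are compared directly. Coordinates of opposite signs are compared through a thickened link when $\alpha,\beta>0$, and need no comparison otherwise.

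Because signs are fixed, $\gamma(x)=\|x_i\|-\|x_j\|$ is linear on $Z$. It is also unbounded above. By Lemma 16, an $\exists$-definable subset of $Z$ follows a vector $d$ with $\|d_i\|>\|d_j\|$. This vector satisfies the non-strict versions of the sign and height conditions, with no error.

Any two nonzero entries of $d$ form a link, so they all have height $\|d_i\|$. Hence the fixed coordinates of $d$ are zero, and its moving coordinates have equal positive height. Thus $d$ is a positive multiple of $v$.

However, $x$ and $x-v$ agree on $R$ whenever $x$ is near the ray of $v$ and far enough from the origin. They satisfy the same congruences. The linear part of each inequality either vanishes on $v$ or tends to $\pm\infty$ along the ray. This contradicts the definition of $Z$. ∎

**Theorem 18.** *Let $\mathcal D$ be an integer linear system. If $\mathcal D$ stretches, then $\mathrm{SAT}(\mathcal D)$ and $\mathrm{BR}(\mathcal D)$ are NEXPTIME-complete. Otherwise both are PSPACE-complete.*

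*Proof.* Suppose $\mathcal D$ stretches. Reflecting $\mathbb Z$ if necessary, assume the link has positive entries. Composition gives a link $(1,\lambda)$ with $\lambda\ge3$. Thickening gives an $\exists$-definable relation $T$ and an integer $c$ such that $T$ contains all $(x,\lfloor\lambda x\rfloor)$ with $x\ge0$, and $T(x,y)$ implies $|y-\lambda x|\le c$.

Put $G=6c+1$. Let $A$ be $x=0$, let $T_b$ be $T(x,x'-bG)$, and let $O$ be $z=x$. Each $Z_\sigma$ is nonempty, and its elements have the form
$$\sum_{t<N}\lambda^{N-1-t}(\sigma_tG+e_t),\qquad |e_t|\le c.$$
If two strings first differ at position $t$, their values differ by at least
$$\lambda^{N-1-t}\Big(G-2c-\frac{G+2c}{\lambda-1}\Big)>0.$$
So this is a memory, and Lemma 6 applies.

Suppose $\mathcal D$ does not stretch. Take a positive instance of $\mathrm{BR}(\mathcal D)$ whose constants have absolute value at most $c_0$. Choose a witnessing path that minimizes the sum of the absolute values occurring on it. For each height, sort the heights of these values together with $0$. We claim that consecutive heights differ by at most
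$$C'=C+M+(\alpha+\beta)(c_0+1).$$

Otherwise, lower by $M$ the heights of all values above the gap. Lemma 17 preserves the additional relations. Two values that move in the same direction keep their difference. If two values move in opposite directions, or only one of them moves, they stay more than $c_0$ apart and in the same order. This also applies to comparisons with $0$. So all atoms keep their truth values, contradicting minimality.

With $r$ integer variables, all values on the path therefore have absolute value at most $(k+1)rC'$, and so have polynomially many bits. The path can be guessed one step at a time in polynomial space. Savitch's theorem and Corollary 4 complete the proof. ∎

## 8 Conclusions and Future Work

For real and integer linear systems, the decidability theorem of [2] can be replaced by an exact classification. With a binary bound, satisfiability over partial valuations is NEXPTIME-complete if the system defines a fork or stretches. In all other cases it has the complexity of propositional LTL.

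Three questions remain. The classification treats each fixed system, and we give no algorithm that decides whether a given real system defines a fork. The integer theorem uses difference constraints, and does not classify systems that have the order but no successor. Finally, the exponent in Theorem 9 depends heavily on the number of maps, and a better bound would lower the degree of the polynomial space bound.
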